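# Exact limits for estimating tilted distributions under normal-like, Weibull and Fréchet tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large a tilt of an unknown law can be estimated from $n$ samples? Iyer et al. studied this question for the reweighted empirical distribution, in terms of the second moment $M_\theta$ of the normalized weights. We answer it for arbitrary estimators, requiring Kolmogorov–Smirnov consistency at each fixed law of a tail class.

For densities on $\mathbb R^d$ asymptotic to $Le^{-K\|x\|^\alpha}$, with $\alpha>1$, $K$ and $L$ unknown, reweighting breaks down when $\log M_\theta$ reaches a constant multiple of $\log n$. We show that the true range is $\log M_\theta=O((\log n/\log\log n)^2)$: one estimator covers it, and none covers more. If $\alpha$ is known, the range is $O((\log n)^2)$. If $d\ge2$ and $K\|x\|^\alpha$ is replaced by an unknown homogeneous $C^s$ function with positive definite Hessian, where $s\ge2$ is an integer, it is $O((\log n)^{2-2/s})$.

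In the one-dimensional Weibull regime, by contrast, no estimator improves on the condition $M_\theta=o(n)$. If a fixed failure probability is tolerated, this relaxes to $O(n)$ exactly when the tail index is at least $2$. For polynomial tilts in the one-dimensional Fréchet regime, the exact condition is that the relative entropy be $o(\log n)$.

## 1. INTRODUCTION

Tilting is a standard way to move a distribution towards outcomes that it rarely produces. When the distribution is known only through a sample, a large tilt puts its mass where there are no observations. We ask how far one can nevertheless go.

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with law $P$ on $\mathbb R^d$. The tilted law and its reweighted empirical approximation are
$$
P_\theta(dx)=w_\theta(x)P(dx),\qquad w_\theta(x)=\frac{e^{\theta^Tx}}{\mathbb E e^{\theta^TX}},\qquad R_{n,\theta}=\frac{\sum_i e^{\theta^TX_i}\delta_{X_i}}{\sum_i e^{\theta^TX_i}}.
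$$
Iyer et al. [I+25] measure the difficulty of a tilt by $M_\theta=\mathbb E[w_\theta(X)^2]$. They give $M_{\theta_n}=o(n)$ as the condition for $R_{n,\theta_n}$ to be accurate in the Kolmogorov–Smirnov (KS) distance. They find that $M_\theta$ grows polynomially for bounded laws in the Weibull regime and exponentially for normal-like laws. They leave the Fréchet regime open.

The sample size needed for reweighting is now well understood. Chatterjee and Diaconis [CD18] locate it near the exponential of the relative entropy when the log-weights concentrate. Ben Arous, Bogachev and Molchanov [BBM05] treat sums of random exponentials with Weibull-type tails. Beh et al. [BFMS26] give a necessary and sufficient condition for consistency of the average weight.

Less is known about other estimators. Block and Polyanskiy [BP23] and Block and Shetty [BS26] prove worst-case lower bounds under divergence or coverage constraints, with no assumption on the form of the tail. Mandal et al. [M+26] prove that reweighting is asymptotically minimax for a fixed tilt and bounded support. These results do not decide whether the limits in [I+25] belong to the problem or only to the estimator, because the tail assumptions made there may allow extrapolation.

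We decide this question in the following sense. An *estimator* assigns to $n$, $\theta$ and the sample a probability measure $\hat P_{n,\theta}$, possibly using independent randomness. A *budget* is a sequence $B_n\to\infty$.

**Definition 1.** A budget is *attainable with confidence* $p\in(0,1]$ on a class $\mathcal C$ of laws if one estimator satisfies, for every $P\in\mathcal C$ and every $\varepsilon>0$,
$$
\liminf_{n\to\infty}\ \inf_{\theta:\,M_\theta(P)<B_n}\ \mathbb P\big(\mathsf{KS}(\hat P_{n,\theta},P_\theta)\le\varepsilon\big)\ \ge\ p .
$$

No uniformity in $P$ is required. A lower bound must therefore defeat each estimator with a single law that does not change with $n$, which is stronger than a minimax bound. Our results are as follows.

(a) For the normal-like class of [I+25], in any fixed dimension, a budget is attainable if and only if $\log B_n=O((\log n/\log\log n)^2)$. We also find the exact condition when the tail exponent is known, and when the level sets of the tail have an unknown smooth convex shape (Theorem 1).

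(b) In the one-dimensional Weibull regime, $B_n=o(n)$ is necessary for every estimator, with one exception. If the tail index is at least $2$ and $p<1$, the exact condition is $B_n=O(n)$ (Theorem 2).

(c) In the one-dimensional Fréchet regime $M_\theta$ can be infinite, so we measure polynomial tilts by relative entropy. The attainable range is exactly $o(\log n)$ (Theorem 3).

Several ingredients come from earlier work. Normal and Gamma limits for tilted laws are classical [BKR93, BKR03]. Extrapolation of light tails by homogeneity is used in extreme value statistics to estimate quantiles and small probabilities [Gir04, dV16, WC24]. Alternatives that differ only far in the tail underlie the minimax bounds of [HW84, Dre01]. To our knowledge, the thresholds in (a), the exception in (b), and the lower bounds for arbitrary estimators in (a)–(c) are new.

Section 2 states two general tools. Sections 3, 4 and 5 treat (a), (b) and (c). The proofs for Sections 2–5 are in Appendices A–D.

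**Notation.** Throughout, $\ell=\log n$. The vector $X_\theta$ has law $P_\theta$, and $D_\theta=\mathbb E\log w_\theta(X_\theta)$ is the relative entropy. $\mathsf{KS}$ is the supremum distance between distribution functions on $\mathbb R^d$, and $\mathsf{TV}$ is total variation distance. The unit sphere is $\mathbb S$, and $\mathbf e$ is the first basis vector. $C_0$ denotes continuous functions vanishing at infinity, with the supremum norm. Constants may depend on $d$ and on the fixed law, but not on $n$ or $\theta$.

## 2. TWO GENERAL TOOLS

The first lemma covers the range in which reweighting works. It is the KS form of a known criterion [CD18, BFMS26].

**Lemma 1.** If $w_{\theta_n}(X_{\theta_n})/n\to0$ in probability, then $\mathsf{KS}(R_{n,\theta_n},P_{\theta_n})\to0$ in probability. The hypothesis holds if $M_{\theta_n}=o(n)$ or if $D_{\theta_n}=o(\ell)$.

The second lemma gives all our lower bounds. It uses the classical Baire category argument to pass from accuracy at each law to uniform accuracy on some open set of laws.

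**Lemma 2.** Let $S$ be a nonempty open subset of a Banach space, and let $P^\sigma\in\mathcal C$ for $\sigma\in S$. Suppose that for each allowed tilt $\theta$, including $0$, the map $\sigma\mapsto P^\sigma_\theta$ is continuous in $\mathsf{TV}$ and $\sigma\mapsto M_\theta(P^\sigma)$ is continuous. Suppose an estimator attains $B_n$ on $\mathcal C$ with confidence $p$. Then for every $\varepsilon>0$ there are a nonempty open $V\subset S$ and an integer $N$ such that
$$
\mathbb P^\sigma\big(\mathsf{KS}(\hat P_{n,\theta},P^\sigma_\theta)\le\varepsilon\big)\ge p/2
\quad\text{whenever } n\ge N \text{ and } M_\theta(P^\sigma)<B_n \tag{1}
$$
holds for all $\sigma\in V$.

Moreover, for $n\ge N$ the set $V$ contains no *hard family*. By this we mean points $\sigma_1,\dots,\sigma_J$, with $J>4/p$, such that for some tilt $\theta$ and some law $P$:

- (H1) $M_\theta(P^{\sigma_j})<B_n$ for all $j$;
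- (H2) $\mathsf{TV}((P^{\sigma_j})^{\otimes n},P^{\otimes n})\le p/4$ for all $j$;
- (H3) $\mathsf{KS}(P^{\sigma_i}_\theta,P^{\sigma_j}_\theta)>2\varepsilon$ for all $i\ne j$.

To rule out a budget, it is thus enough to build hard families inside every open set, for infinitely many $n$.

## 3. TILTING NORMAL-LIKE RANDOM VECTORS

In this section all $\theta\in\mathbb R^d$ are allowed. Call $\psi:\mathbb R^d\to[0,\infty)$ a *potential of degree* $\alpha>1$ if $\psi(tx)=t^\alpha\psi(x)$ for $t\ge0$, and $\psi$ is $C^2$ with positive definite Hessian away from the origin.

**Assumption 1.** $P$ has a density $f$ such that $f(x)e^{\psi(x)}\to L$ as $\|x\|\to\infty$, for some potential $\psi$ and some $L\in(0,\infty)$.

Nothing is assumed about $f$ on bounded sets, or about the speed of convergence. We consider three classes of such laws.

- $\mathcal N_\alpha$ consists of those with $\psi(x)=K\|x\|^\alpha$ for some $K>0$.
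- $\mathcal N=\bigcup_{\alpha>1}\mathcal N_\alpha$. This is the tail assumption of [I+25, Section 6.2].
- $\mathcal H_s$, for $d\ge2$ and an integer $s\ge2$, consists of those whose potential, of any degree, is $C^s$ away from the origin.

For comparison, we first record what reweighting achieves. This is an instance of the principle in [CD18]. Put
$$
\kappa_\alpha=(\alpha-1)\big(2^{\alpha/(\alpha-1)}-2\big).
$$

**Proposition 1.** Let Assumption 1 hold with degree $\alpha$.

(a) If $M_{\theta_n}\le n^c$ with $c<\kappa_\alpha$, then $\mathsf{KS}(R_{n,\theta_n},P_{\theta_n})\to0$ in probability.

(b) If $M_{\theta_n}\ge n^c$ with $c>\kappa_\alpha$, then, with probability tending to one, every probability measure supported on the sample is at KS distance at least $2^{-d}-o(1)$ from $P_{\theta_n}$.

Since $\kappa_\alpha>\log4>1$, reweighting has no transition at $M_\theta\asymp n$ for these laws. The last two assertions of [I+25, Theorem 13] therefore need correction, and we do not use them.

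Our main result gives the limit for all estimators.

**Theorem 1.** Let $p\in(0,1]$. A budget $B_n$ is attainable with confidence $p$

(a) on $\mathcal N_\alpha$ if and only if $\log B_n=O\big((\log n)^2\big)$;

(b) on $\mathcal N$ if and only if $\log B_n=O\big((\log n/\log\log n)^2\big)$;

(c) on $\mathcal H_s$ if and only if $\log B_n=O\big((\log n)^{2-2/s}\big)$.

In each case a single estimator attains all these budgets with confidence $1$. Along tilts within such a budget that satisfy $\|\theta_n\|>\log\log n$, it is also consistent in total variation.

We will see that $\log M_\theta\asymp\|\theta\|^{\alpha/(\alpha-1)}$. On $\mathcal N_\alpha$, reweighting thus reaches tilts of order $\ell^{(\alpha-1)/\alpha}$, and the best estimator reaches the square of this. In all three classes the required sample size is super-polynomial in $\|\theta\|$. This confirms, for every estimator, the qualitative conclusion of [I+25] about normal-like laws.

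The lower bounds hold even if only one tilted sample is wanted.

**Corollary 1.** In any case of Theorem 1, suppose that $B_n$ violates the stated condition. For an arbitrary estimator, let $\bar P_{n,\theta}=\mathbb E\hat P_{n,\theta}$ be the unconditional law of one draw from it. For each $\varepsilon<1/2$, some $P$ in the class satisfies $\sup_{\theta:M_\theta<B_n}\mathsf{KS}(\bar P_{n,\theta},P_\theta)>\varepsilon$ for infinitely many $n$.

### 3.1. Where the thresholds come from

In cases (a), (b) and (c) respectively, set
$$
\rho_n=\frac1\ell,\qquad \rho_n=\frac{\log\ell}{\ell},\qquad \rho_n=\ell^{-(1-1/s)}. \tag{2}
$$
The condition in Theorem 1 then reads $\rho_n^2\log B_n=O(1)$.

The sample reaches radii at which $\psi\asymp\ell$. There it determines $\psi$ up to an additive error $o(1)$, that is, a relative error $o(1/\ell)$. Homogeneity carries this relative error to all larger radii. An unknown degree costs a factor $\log\ell$. An unknown shape must be differentiated numerically, which costs a factor $\ell^{1/s}$. Hence the centre of $P_\theta$ can be located with relative error $o(\rho_n)$.

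On the other hand, $P_\theta$ is nearly normal, with relative width of order $(\log M_\theta)^{-1/2}$. Comparing the two scales gives the thresholds. The value of $f$ at the centre is never needed, because it cancels in the tilt.

### 3.2. The estimator

If $\|\theta\|\le\log\ell$, or if any step below is undefined, return $R_{n,\theta}$.

*Step 1: read off the tail.* Partition $\mathbb R^d$ into cubes of volume $n^{-1/4}$, and let $\hat f$ be the histogram density estimate. Let $A=\{z:1/2\le\|z\|\le2\}$. Let $r$ be the largest positive integer such that $\hat f\ge n^{-1/4}$ on $rA$. Put $\Psi(z)=-\log\hat f(rz)$ for $z\in A$.

*Step 2: fit the degree and the shape.* In case (a) put $\hat\alpha=\alpha$. Otherwise put
$$
\hat\alpha=\log_2\frac{\Psi(2\mathbf e)-\Psi(\mathbf e)}{\Psi(\mathbf e)-\Psi(\mathbf e/2)} .
$$
For $z$ near $\mathbb S$ define
$$
\hat\Psi(z)=\frac{\Psi(2\mathbf e)-\Psi(\mathbf e)}{2^{\hat\alpha}-1}\,\|z\|^{\hat\alpha}\ \ \text{in (a), (b)},\qquad
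\hat\Psi(z)=\int\Psi(z-hy)\,\mathsf k(y)\,dy\ \ \text{in (c)}.
$$
Here $h=\ell^{-1/s}$, and $\mathsf k$ is a smooth kernel supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,s-1$.

*Step 3: extrapolate.* Over a fixed finite $1/n$-net of $\mathbb S$, let $\hat\omega$ minimize the distance from $\nabla\hat\Psi/\|\nabla\hat\Psi\|$ to $\theta/\|\theta\|$. Put
$$
\hat t=r\left(\frac{r\|\theta\|}{\|\nabla\hat\Psi(\hat\omega)\|}\right)^{1/(\hat\alpha-1)},\qquad
\hat\Sigma=r^2\,(\hat t/r)^{2-\hat\alpha}\,\big[\nabla^2\hat\Psi(\hat\omega)\big]^{-1},
$$
and return the normal law $N(\hat t\hat\omega,\hat\Sigma)$.

As an example, take $d=1$ and $f(x)\sim Le^{-x^2/2}$, so that $\log M_\theta\sim\theta^2$. The condition $M_\theta=o(n)$ covers tilts up to about $\sqrt{\log n}$, and reweighting works up to about $\sqrt{2\log n}$. Our estimator, told only that $\alpha=2$, covers $|\theta|\le C\log n$ for every $C$. No estimator covers a range of larger order throughout $\mathcal N_2$.

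## 4. TILTING IN THE WEIBULL REGIME

In this section $d=1$ and the allowed tilts are $\theta\ge0$. Let $\mathcal W_\alpha$ be the class of laws satisfying the following assumption, which is that of [I+25, Section 4].

**Assumption 2.** $P$ has a finite upper endpoint $m$, and $G(t)=\mathbb P(X>m-t)$ is regularly varying at $0$ with index $\alpha>0$.

Here $P_\theta$ is close to the law of $m-\Gamma(\alpha,1)/\theta$ for large $\theta$. One might hope to beat reweighting by estimating $m$ and $\alpha$. The next theorem says exactly what can be gained.

**Theorem 2.** Let $\alpha>0$ and $p\in(0,1]$.

(a) If $\alpha<2$ or $p=1$, a budget is attainable on $\mathcal W_\alpha$ with confidence $p$ if and only if $B_n=o(n)$.

(b) If $\alpha\ge2$ and $p<1$, it is attainable if and only if $B_n=O(n)$. The estimator depends on $p$, but not on $\alpha$ or $B_n$.

The lower bounds use only laws on $[0,2]$ whose density is asymptotic to a multiple of $(m-x)^{\alpha-1}$ at the endpoint.

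The special role of $\alpha=2$ is familiar from endpoint estimation under parametric or second-order assumptions [Woo74, Hal82]. For $\alpha\ge2$, the top $k$ observations locate $m$ ever more precisely as $k$ grows. Assumption 2 alone does not say how large a $k$ can be trusted.

We therefore use linear estimators, in the spirit of [Coo80], for many values of $k$. We combine them by intersecting confidence intervals, as in [GN97]. This incurs a fixed failure probability. Part (a) shows that this probability cannot be removed, by a change of measure of the kind used to study superefficiency [BL96].

For instance, the Beta$(2,5)$ law simulated in [I+25] lies in $\mathcal W_5$, and the condition $M_\theta=o(n)$ means $\theta=o(n^{1/5})$. The estimator in (b) with $p=0.99$ tilts this law accurately by $Cn^{1/5}$, for every $C$, with asymptotic probability at least $0.99$. No estimator attains the corresponding budget with confidence $1$ throughout $\mathcal W_5$.

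## 5. TILTING IN THE FRÉCHET REGIME

Let $Y>0$ be a random variable such that $\mathbb P(Y>y)$ is regularly varying at infinity with index $-\gamma<0$. Tilting $Y$ by $y^\theta$ is the same as exponentially tilting $X=\log Y$, and the logarithm preserves KS distances. Let $\mathcal F_\gamma$ be the class of laws of such $X$, with allowed tilts $0\le\theta<\gamma$.

Since $M_\theta=\infty$ for $\theta>\gamma/2$, in this section we replace $M_\theta$ by $e^{D_\theta}$ in Definition 1 and Lemma 2.

**Theorem 3.** Let $\gamma>0$ and $p\in(0,1]$. With this convention, a budget is attainable on $\mathcal F_\gamma$ with confidence $p$ if and only if $\log B_n=o(\log n)$. Reweighting attains all such budgets.

Thus no estimator attains a larger budget than reweighting on this class, even when $\gamma$ is known. For a Pareto law, $D_\theta\sim\gamma/(\gamma-\theta)$ as $\theta\uparrow\gamma$, so this range corresponds to $(\gamma-\theta_n)\log n\to\infty$.

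## 6. CONCLUSION

In the one-dimensional Weibull and Fréchet regimes, reweighting attains every budget that can be attained with confidence $1$. For the normal-like laws of [I+25] it is far from optimal, and Theorem 1 gives the exact range.

Our results are asymptotic and concern a fixed dimension. We have not determined the attainable budgets for the multivariate bounded classes of [I+25]. There we expect the answer to depend on the geometry of the support near the maximizer.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Write $w=w_{\theta_n}$. For a Borel set $E$ let $I(E)=n^{-1}\sum_iw(X_i)\mathbf 1_{X_i\in E}$. Fix $\eta>0$. The part of this average with $w\le\eta n$ has variance at most $\eta$. The remaining part is nonnegative and has mean at most $P_{\theta_n}(w>\eta n)$. Hence
$$
\mathbb E|I(E)-P_{\theta_n}(E)|\le\sqrt\eta+2P_{\theta_n}(w>\eta n).
$$
Also $|R_{n,\theta_n}(E)-I(E)|\le|I(\mathbb R^d)-1|$. It follows that $\sup_E\mathbb E|R_{n,\theta_n}(E)-P_{\theta_n}(E)|\to0$.

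Fix an integer $k$. In each coordinate take $\emptyset$, $\mathbb R$, and the open and closed lower half-lines ending at the $j/k$-quantiles of that marginal of $P_{\theta_n}$, for $0<j<k$. These give at most $(2k)^d$ product sets. Every lower orthant lies between two of them whose $P_{\theta_n}$-measures differ by at most $d/k$. So $\limsup_n\mathbb E\,\mathsf{KS}(R_{n,\theta_n},P_{\theta_n})\le d/k$, and $k$ is arbitrary.

The last assertion follows from Markov's inequality, since $\mathbb Ew_\theta(X_\theta)=M_\theta$ and $\mathbb E\log_+w_\theta(X_\theta)\le D_\theta+1$. ∎

**Proof of Lemma 2.** Let $F_N$ be the set of $\sigma\in S$ that satisfy (1). By Definition 1 these sets cover $S$.

Each $F_N$ is closed in $S$. Indeed, let $\sigma_k\in F_N$ tend to $\sigma\in S$, and fix $n\ge N$ and $\theta$ with $M_\theta(P^\sigma)<B_n$. Fix $\eta>0$. For large $k$ we have $M_\theta(P^{\sigma_k})<B_n$ and $\mathsf{KS}(P^{\sigma_k}_\theta,P^\sigma_\theta)\le\eta$. Therefore
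$$
\mathbb P^\sigma\big(\mathsf{KS}(\hat P_{n,\theta},P^\sigma_\theta)\le\varepsilon+\eta\big)\ge p/2-n\,\mathsf{TV}(P^{\sigma_k},P^\sigma).
$$
Letting $k\to\infty$ and then $\eta\downarrow0$ shows that $\sigma\in F_N$. By Baire's theorem, some $F_N$ contains a nonempty open set $V$.

Suppose $V$ contains a hard family for some $n\ge N$. By (H3), the $J$ events $\{\mathsf{KS}(\hat P_{n,\theta},P_\theta^{\sigma_j})\le\varepsilon\}$ are disjoint. By (1), (H1) and (H2), each has probability at least $p/4$ when the sample is drawn from $P$. This contradicts $J>4/p$. ∎

The proof uses only the continuity of $M_\theta$ in $\sigma$, so it applies equally to $e^{D_\theta}$.

## Appendix B. Proofs for Section 3

### B.1. Normal approximation and Proposition 1

A potential is $C^1$, strictly convex and comparable to $\|x\|^\alpha$. Its gradient is therefore a bijection of $\mathbb R^d$. By the inverse function theorem it is a $C^1$ diffeomorphism of $\mathbb R^d\setminus\{0\}$. So each $\theta\ne0$ has a unique representation
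$$
\theta=\nabla\psi(t\omega)=t^{\alpha-1}\nabla\psi(\omega),\qquad t>0,\ \omega\in\mathbb S .
$$
We also use Euler's identity $\omega^T\nabla\psi(\omega)=\alpha\psi(\omega)$.

The following form of Laplace's method allows the law to vary with $n$.

**Lemma 3.** Let $\psi$ be a potential of degree $\alpha$. Let $t_n\to\infty$ and $\omega_n\to\omega$ in $\mathbb S$. Put $\theta_n=\nabla\psi(t_n\omega_n)$, $\delta_n=t_n^{-\alpha/2}$ and $H=\nabla^2\psi(\omega)$. Let $P^{(n)}$ have density $L_n(x)e^{-\psi_n(x)}$, where each $\psi_n$ is a potential. Assume:

(i) the functions $L_n$ are uniformly bounded on $\{\|x\|>R\}$ for some $R$, and $L_n(x_n)\to L>0$ whenever $\|x_n\|\to\infty$;

(ii) $\phi_n(z):=t_n^{-\alpha}\psi_n(t_nz)$ tends to $\psi(z)$ in $C^2$ on compact subsets of $\mathbb R^d\setminus\{0\}$;

(iii) $\delta_n^{-1}\big(\nabla\phi_n(\omega_n)-\nabla\psi(\omega_n)\big)\to b\in\mathbb R^d$.

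Then, for $X$ with law $P^{(n)}$,
$$
\log\mathbb Ee^{\theta_n^TX}\sim(\alpha-1)\psi(\omega)t_n^\alpha,\qquad \log M_{\theta_n}\sim\kappa_\alpha\psi(\omega)t_n^\alpha, \tag{3}
$$
and the law of $(X_{\theta_n}-t_n\omega_n)/(t_n\delta_n)$ tends to $N(-H^{-1}b,H^{-1})$ in total variation.

*Proof.* By (ii) and homogeneity, the degree of $\phi_n$ tends to $\alpha$. Hence $\phi_n\to\psi$ locally uniformly on $\mathbb R^d$. Also $\phi_n(z)\ge c\|z\|^{(1+\alpha)/2}$ for $\|z\|\ge1$ and large $n$. For $a\in\{1,2\}$,
$$
\mathbb Ee^{a\theta_n^TX}=O\big(e^{aR\|\theta_n\|}\big)+t_n^d\int_{\|z\|>R/t_n}L_n(t_nz)\exp\Big(t_n^\alpha\big[a\nabla\psi(\omega_n)^Tz-\phi_n(z)\big]\Big)dz .
$$
The square bracket is at most $-\|z\|$ outside a fixed ball. It converges locally uniformly to a function whose maximum, attained at $a^{1/(\alpha-1)}\omega$, is
$$
a^{\alpha/(\alpha-1)}(\alpha-1)\psi(\omega)>0 .
$$
Bound the integral above using this maximum, and below by restricting to a small ball around the maximizer. Since $\|\theta_n\|=o(t_n^\alpha)$, we find that $t_n^{-\alpha}\log\mathbb Ee^{a\theta_n^TX}$ tends to the maximum. This proves (3). It also shows that $P^{(n)}_{\theta_n}(\|x\|\le R)\to0$.

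Now write $x=t_n(\omega_n+\delta_ny)$. On $\{\|x\|>R\}$, the tilted density of $y$ is proportional to $L_n(x)e^{-q_n(y)}$, where
$$
q_n(y)=\delta_n^{-2}\big[\phi_n(\omega_n+\delta_ny)-\phi_n(\omega_n)-\delta_n\nabla\psi(\omega_n)^Ty\big].
$$
By (ii), (iii) and Taylor's theorem, $q_n(y)\to b^Ty+\frac12y^THy$ locally uniformly. So there is a fixed $R'$ such that $q_n\ge R'$ on $\{\|y\|=R'\}$ for large $n$. As $q_n$ is convex and $q_n(0)=0$, we get $q_n(y)\ge\|y\|$ for $\|y\|\ge R'$. By (i) and dominated convergence, $L_n(x)e^{-q_n(y)}\mathbf 1_{\|x\|>R}$ tends to $Le^{-b^Ty-y^THy/2}$ in $L^1(dy)$. Normalizing completes the proof. ∎

For a fixed law satisfying Assumption 1, apply the lemma with $\psi_n=\psi$, along subsequences on which $\omega$ converges. As $\|\theta\|\to\infty$, this gives
$$
\log M_\theta\sim\kappa_\alpha\psi(\omega)t^\alpha\asymp\|\theta\|^{\alpha/(\alpha-1)},\qquad
\mathsf{TV}\Big(P_\theta,\ N\big(t\omega,\ t^{2-\alpha}[\nabla^2\psi(\omega)]^{-1}\big)\Big)\to0. \tag{4}
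$$

**Proof of Proposition 1.** If $\theta_n$ is bounded, so is $M_{\theta_n}$. Then (a) follows from Lemma 1, and (b) does not arise. Passing to subsequences, we may therefore assume that $t_n\to\infty$ and $\omega_n\to\omega$.

By Lemma 3, $X_{\theta_n}/t_n\to\omega$ in probability. Euler's identity and (3) give
$$
\log w_{\theta_n}(X_{\theta_n})=(1+o_{\mathbb P}(1))\,\psi(\omega)t_n^\alpha=(1+o_{\mathbb P}(1))\,\kappa_\alpha^{-1}\log M_{\theta_n}.
$$
So (a) follows from Lemma 1.

For (b), let $Q_n$ be the half-open cube with centre $t_n\omega_n$ and side $t_n\delta_n^{1/2}$. Lemma 3 gives $P_{\theta_n}(Q_n)\to1$. Assumption 1 gives $\log P(Q_n)\sim-\psi(\omega)t_n^\alpha$, so $nP(Q_n)\to0$ by (3). Thus $Q_n$ contains no sample point, with probability tending to one. The measure of $Q_n$ is a signed sum of $2^d$ values of the distribution function, which proves (b). ∎

### B.2. Proof of sufficiency in Theorem 1

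Fix $P$ in the class, and assume $\rho_n^2\log B_n=O(1)$. We follow the three steps of Section 3.2.

*Step 1.* We claim that, for some constants $c,C>0$, with probability tending to one $r$ is defined and
$$
c\ell\le r^\alpha\le C\ell,\qquad \Psi(z)=r^\alpha\big(\psi(z)+e_n(z)\big)-\log L,\quad\text{where } \sup_A|e_n|=o_{\mathbb P}(1/\ell). \tag{5}
$$

Let $\bar f(x)$ be the average of $f$ over the cube containing $x$. At most $n^{2/3}$ cubes $Q$ have $P(Q)\ge n^{-2/3}$. By Chernoff's bound, the count in any one of them has relative error above $n^{-1/8}$ with probability at most $2\exp(-n^{1/12}/3)$.

Put $k=\lceil\sqrt n\rceil$. The probability that some other cube contains at least $k$ points is at most
$$
\sum_{Q:\,P(Q)<n^{-2/3}}\frac{(nP(Q))^k}{k!}\le n\Big(\frac{en^{1/3}}k\Big)^k\to0 .
$$
Note that $\hat f(x)\ge n^{-1/4}$ means that the cube of $x$ contains at least $k$ points. So, with probability tending to one,
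$$
|\hat f(x)/\bar f(x)-1|\le n^{-1/8}\quad\text{whenever }\max\big(\hat f(x),\bar f(x)\big)\ge n^{-1/4}. \tag{6}
$$

On any region $\{c'\ell\le\|x\|^\alpha\le C'\ell\}$, the oscillation of $\psi$ over a cube is $O(\ell n^{-1/(4d)})$. Hence $\bar f=(L+o(1))e^{-\psi}$ uniformly there.

For small $c$ and $r_0=\lceil(c\ell)^{1/\alpha}\rceil$, we have $\psi\le\ell/5$ on $r_0A$. So (6) gives $r\ge r_0$. Conversely, (6) gives $\bar f(r\mathbf e)\ge n^{-1/4}/2$, and Assumption 1 then forces $r^\alpha\le C\ell$. Applying (6) on $rA$ proves (5).

*Step 2.* We claim that $\hat\alpha-\alpha=o_{\mathbb P}(1/\ell)$ and that, uniformly on $\mathbb S$,
$$
r^{-\alpha}\nabla\hat\Psi=\nabla\psi+o_{\mathbb P}(\rho_n),\qquad r^{-\alpha}\nabla^2\hat\Psi=\nabla^2\psi+o_{\mathbb P}(1). \tag{7}
$$
The estimate for $\hat\alpha$ follows from (5) and the identity $\psi(2\mathbf e)-\psi(\mathbf e)=2^\alpha(\psi(\mathbf e)-\psi(\mathbf e/2))$.

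In cases (a) and (b), (5) gives $r^{-\alpha}\hat\Psi(z)=(K+o_{\mathbb P}(1/\ell))\|z\|^{\hat\alpha}$, where the error does not depend on $z$. This implies (7).

In case (c), differentiation removes the constant $\log L$. Since $\nabla\psi$ is $C^{s-1}$, Taylor's theorem and the moment conditions on $\mathsf k$ show that smoothing changes $\nabla\psi$ by $o(h^{s-1})$. It changes $\nabla^2\psi$ by $o(1)$. Placing the derivatives on the kernel, we see that $e_n$ contributes $o_{\mathbb P}(1/(\ell h))$ to the gradient and $o_{\mathbb P}(1/(\ell h^2))$ to the Hessian. Now $h^{s-1}=1/(\ell h)=\rho_n$ and $\ell h^2\ge1$, so (7) follows.

*Step 3.* Let $\theta_n$ be any sequence with $M_{\theta_n}<B_n$. On the indices where $\|\theta_n\|\le\log\ell$, (4) gives $M_{\theta_n}=o(n)$, and Lemma 1 applies.

On the other indices write $\theta_n=\nabla\psi(t\omega)$, suppressing $n$. Then $t\to\infty$, and (4) gives
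$$
t^{\alpha/2}\rho_n=O(1). \tag{8}
$$

The map $\nu=\nabla\psi/\|\nabla\psi\|$ is a Lipschitz bijection of $\mathbb S$. Its inverse is $v\mapsto(\nabla\psi)^{-1}(v)/\|(\nabla\psi)^{-1}(v)\|$, which is also Lipschitz. We have $\nu(\omega)=\theta_n/\|\theta_n\|$. Comparing $\hat\omega$ with a net point nearest to $\omega$ and using (7), we get
$$
\|\nu(\hat\omega)-\nu(\omega)\|=o_{\mathbb P}(\rho_n)+O(1/n).
$$
Hence $\hat\omega-\omega=o_{\mathbb P}(\rho_n)$.

By (7) again, $r\|\theta_n\|/\|\nabla\hat\Psi(\hat\omega)\|=(t/r)^{\alpha-1}(1+o_{\mathbb P}(\rho_n))$. Therefore
$$
\log\frac{\hat t}t=\frac{\alpha-\hat\alpha}{\hat\alpha-1}\log\frac tr+o_{\mathbb P}(\rho_n).
$$
By (5) and (8), $|\log(t/r)|=O_{\mathbb P}(\log\ell)$. So the first term on the right vanishes in case (a), and is $o_{\mathbb P}(\log\ell/\ell)$ in cases (b) and (c). In every case it is $o_{\mathbb P}(\rho_n)$. Together with (7) and (8), this gives
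$$
\frac{\hat t\hat\omega-t\omega}{t^{1-\alpha/2}}=o_{\mathbb P}(1),\qquad t^{\alpha-2}\hat\Sigma-[\nabla^2\psi(\omega)]^{-1}=o_{\mathbb P}(1).
$$
The eigenvalues of $\nabla^2\psi$ on $\mathbb S$ lie in a compact subset of $(0,\infty)$. So the total variation distance between $N(\hat t\hat\omega,\hat\Sigma)$ and the normal law in (4) tends to $0$ in probability. By (4), the same holds for its distance to $P_{\theta_n}$. As the sequence $\theta_n$ was arbitrary, the budget is attained with confidence $1$. ∎

### B.3. Proof of necessity in Theorem 1

Suppose that $\rho_n^2\log B_n\to\infty$ along a subsequence, to which we restrict $n$. Suppose also that $B_n$ is attained with confidence $p$.

*The parameter space.* For $\sigma=(\psi,u)$ with $u\in C_0(\mathbb R^d)$, let $P^\sigma$ have density proportional to $e^{-\psi+u}$. We parametrize $\psi$ as follows.

- In case (a), by $K\in(0,\infty)$.
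- In case (b), by $(\alpha,K)\in(1,\infty)\times(0,\infty)$.
- In case (c), we fix any degree $\alpha>1$ and identify $\psi$ with its restriction to $\mathbb S$. These restrictions form an open subset of $C^s(\mathbb S)$.

All these laws lie in the relevant class. The continuity hypotheses of Lemma 2 hold by dominated convergence. Let $V$ be the set given by that lemma for $\varepsilon=1/4$. Fix $(\psi,u)\in V$, with degree $\alpha$ and law $P$.

Put $\omega=\mathbf e$, and define $t_n$ and $r_n$ by
$$
\kappa_\alpha\psi(\omega)t_n^\alpha=\tfrac12\log B_n,\qquad r_n^\alpha\min_{\mathbb S}\psi=3\ell .
$$
Let $\theta_n=\nabla\psi(t_n\omega)$ and $\delta_n=t_n^{-\alpha/2}$. Our assumption on $B_n$ says that $\delta_n=o(\rho_n)$.

*Perturbing the potential.* We find a vector $v\ne0$ and, for each fixed $\lambda>0$, potentials $\psi_n$ (for large $n$) with these properties:

- (P1) $\psi_n\to\psi$ in the parameter space;
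- (P2) $\sup_{\|x\|\le2r_n}|\psi_n-\psi|\to0$, and $\psi_n\ge\psi/2$ on $\{\|x\|\ge r_n\}$;
- (P3) conditions (ii) and (iii) of Lemma 3 hold with $\omega_n=\omega$ and $b=\lambda v$.

In case (a), take $\psi_n=(1+\lambda\delta_n)\psi$ and $v=\nabla\psi(\omega)$. The supremum in (P2) is $O(\ell\delta_n)=o(1)$. The other assertions are immediate.

In case (b), take $v=\nabla\psi(\omega)$ and
$$
\psi_n(x)=\psi(x)\Big(\frac{\|x\|}{r_n}\Big)^{\eta_n},\qquad \eta_n=\frac{\lambda\delta_n}{\log(t_n/r_n)} .
$$
Since $t_n^\alpha/(\ell/\log\ell)^2\to\infty$, we have $\log(t_n/r_n)\ge(\log\ell)/(2\alpha)$ for large $n$. Hence $\eta_n>0$, $\eta_n=o(1/\ell)$ and $\eta_n=o(\delta_n)$.

The parameters of $\psi_n$ are $(\alpha+\eta_n,Kr_n^{-\eta_n})$, which gives (P1). The supremum in (P2) equals
$$
Kr_n^\alpha\sup_{0<y\le2}y^\alpha|y^{\eta_n}-1|=O(\ell\eta_n)=o(1),
$$
and $\psi_n\ge\psi$ for $\|x\|\ge r_n$. Finally $\phi_n(z)=e^{\lambda\delta_n}\psi(z)\|z\|^{\eta_n}$, so that
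$$
\nabla\phi_n(\omega)=e^{\lambda\delta_n}(1+\eta_n/\alpha)\nabla\psi(\omega).
$$
This gives (P3).

In case (c), let $v$ be a unit vector orthogonal to $\omega$. Let $\varphi$ be a smooth compactly supported function on $\mathbb R^d$ with $\varphi(y)=v^Ty$ near $0$. With $h=\ell^{-1/s}$, take
$$
\psi_n(x)=\psi(x)+\lambda\delta_nh\,\|x\|^\alpha\,\varphi\Big(\frac{x/\|x\|-\omega}h\Big).
$$
The added term has $C^s(\mathbb S)$ norm $O(\delta_nh^{1-s})$. Its supremum over $\{\|x\|\le2r_n\}$ is $O(\delta_nh\ell)$. Both bounds equal $O(\delta_n/\rho_n)=o(1)$. This gives (P1) and (P2). It also gives condition (ii), because $\phi_n=\psi_n$ and $s\ge2$. Near $\omega$ the added term equals $\lambda\delta_n\|x\|^{\alpha-1}v^Tx$, whose gradient at $\omega$ is $\lambda\delta_nv$. This gives (iii).

*Hiding the perturbation.* Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
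$$
u_n(x)=u(x)+\big(\psi_n(x)-\psi(x)\big)\chi(\|x\|/r_n),
$$
and let $P^{(n)}$ be the law with parameter $(\psi_n,u_n)$. By (P1) and (P2), this parameter tends to $(\psi,u)$. So it lies in $V$ for large $n$.

The functions $e^{-\psi_n+u_n}$ and $e^{-\psi+u}$ coincide on $\{\|x\|\le r_n\}$. Outside this ball, each has integral at most
$$
C\int_{\|x\|>r_n}e^{-\psi(x)/2}\,dx\le n^{-3/2+o(1)} .
$$
Thus $\mathsf{TV}(P^{(n)},P)=o(1/n)$, which gives (H2).

The normalizing constants converge and $u_n\to u$ uniformly, so condition (i) of Lemma 3 holds. That lemma gives $\log M_{\theta_n}(P^{(n)})\sim\frac12\log B_n$, and hence (H1).

It also shows that, under the map $x\mapsto(x-t_n\omega)/(t_n\delta_n)$, the law $P^{(n)}_{\theta_n}$ tends in total variation to $N(-\lambda H^{-1}v,H^{-1})$. This map preserves KS distances and does not depend on $\lambda$.

Fix $J>4/p$. Since $H^{-1}v\ne0$, we can choose $\lambda_0$ so large that the limits for $\lambda=\lambda_0,2\lambda_0,\dots,J\lambda_0$ are at pairwise KS distance greater than $1/2$. This gives (H3). So for large $n$ the corresponding $J$ parameters form a hard family in $V$, contradicting Lemma 2. ∎

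**Proof of Corollary 1.** Suppose the conclusion fails, and use the parameter space above. Let $F_N$ be the set of $\sigma$ such that $\mathsf{KS}(\bar P^\sigma_{n,\theta},P^\sigma_\theta)\le\varepsilon$ whenever $n\ge N$ and $M_\theta(P^\sigma)<B_n$. These sets cover the space. They are closed as in Lemma 2, because
$$
\mathsf{TV}(\bar P^\sigma_{n,\theta},\bar P^{\sigma'}_{n,\theta})\le n\,\mathsf{TV}(P^\sigma,P^{\sigma'}).
$$
So one of them contains a nonempty open set $V$.

Carry out the construction above in $V$, for two values of $\lambda$ whose normal limits are at KS distance greater than $2\varepsilon$. The two laws of the output differ by $o(1)$ in total variation. The triangle inequality then puts the two tilted laws within KS distance $2\varepsilon+o(1)$, a contradiction. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of sufficiency in Theorem 2

Budgets $B_n=o(n)$ are attained by Lemma 1. It remains to treat $\alpha\ge2$, $p<1$ and $B_n=O(n)$.

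Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the order statistics, and choose $a_n$ with $nG(a_n)\to1$. Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put $y_j=\tau_j^{1/\alpha}$. We use three standard consequences of Assumption 2.

- (F1) As $\theta\to\infty$, $\mathbb Ee^{-\theta(m-X)}\sim\Gamma(1+\alpha)G(1/\theta)$ [Fel71, XIII.5]. Taking ratios gives $G(1/\theta)M_\theta\to2^{-\alpha}/\Gamma(1+\alpha)$ and $\theta(m-X_\theta)\to\Gamma(\alpha,1)$ in distribution, as in [I+25, Theorems 4 and 5].
- (F2) For each fixed $k$, $\big((m-X_{(j)})/a_n\big)_{j\le k}\to(y_j)_{j\le k}$ in distribution [dHF06, Section 2.1].
- (F3) With $k=\lfloor\sqrt n\rfloor$, Pickands' estimator $\hat\alpha=1/\log_2\frac{X_{(2k)}-X_{(4k)}}{X_{(k)}-X_{(2k)}}$ tends to $\alpha$ in probability [dHF06, Section 3.3].

*Linear estimators of the endpoint.* Let $W_k=\sum_{j\le k}1/j$, and define
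$$
T_k=\frac1{W_k}\sum_{j=1}^k\frac{X_{(j)}+\hat\alpha j\,(X_{(j)}-X_{(j+1)})}j,\qquad \Delta=\hat\alpha\,(X_{(1)}-X_{(2)}).
$$
By (F2) and (F3), jointly for any finite set of indices $k$,
$$
\frac{m-T_k}{a_n}\to\zeta_k:=\frac1{W_k}\sum_{j=1}^k\frac{\xi_j}j,\qquad \frac\Delta{a_n}\to\Delta_\infty:=\alpha(y_2-y_1)
$$
in distribution, where $\xi_j=y_j-\alpha j(y_{j+1}-y_j)$.

The ratio $U_j=\tau_j/\tau_{j+1}$ has the Beta$(j,1)$ law and is independent of $(\tau_i)_{i>j}$. We have
$$
\xi_j=y_{j+1}\big[(1+\alpha j)U_j^{1/\alpha}-\alpha j\big],\qquad \mathbb EU_j^{1/\alpha}=\frac{\alpha j}{\alpha j+1},\qquad \mathbb EU_j^{2/\alpha}=\frac{\alpha j}{\alpha j+2}.
$$
So the square bracket has mean $0$ and second moment $\alpha j/(\alpha j+2)=\mathbb EU_j^{2/\alpha}$. It follows that the $\xi_j$ are orthogonal and that $\mathbb E\xi_j^2=\mathbb E\tau_j^{2/\alpha}$. As $\alpha\ge2$, Jensen's inequality bounds this by $j^{2/\alpha}\le j$. Therefore
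$$
\mathbb E\zeta_k^2\le1/W_k. \tag{9}
$$

*Intersecting intervals.* We have
$$
\Delta_\infty=\int_{\tau_1}^{\tau_2}x^{1/\alpha-1}dx\ge\frac{\tau_2-\tau_1}{\max(1,\tau_2)} .
$$
So there is $c>0$, depending only on $p$, with $\mathbb P(\Delta_\infty\le c)\le(1-p)/2$. Choose $k_1<k_2<\cdots$ with $W_{k_i}\ge2\cdot8^i/(c^2(1-p))$. By (9), $\mathbb P(|\zeta_{k_i}|\ge c2^{-i})\le2^{-i}(1-p)/2$. Hence
$$
\mathbb P\big(|\zeta_{k_i}|<2^{-i}\Delta_\infty\text{ for all }i\ge1\big)\ge p. \tag{10}
$$

For $k_i<n$ let $I_i=[T_{k_i}-2^{-i}\Delta,\ T_{k_i}+2^{-i}\Delta]$. Let $\hat m$ be the midpoint of the last nonempty set in the sequence $I_1,\ I_1\cap I_2,\dots$

Fix an integer $q$. By (10) and the portmanteau theorem, $\liminf_n\mathbb P(m\in I_1\cap\dots\cap I_q)\ge p$. On this event both $m$ and $\hat m$ lie in $I_q$, so $|\hat m-m|\le2^{1-q}\Delta$. Since $\Delta/a_n$ is tight and $q$ is arbitrary,
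$$
\liminf_n\mathbb P(|\hat m-m|\le\eta a_n)\ge p\qquad\text{for every }\eta>0. \tag{11}
$$

*The estimator.* If $\theta>\ell$, return the law of $\hat m-\Gamma(\hat\alpha,1)/\theta$. If $\theta\le\ell$, or if this law is undefined, return $R_{n,\theta}$.

Let $M_{\theta_n}<B_n$. On the indices where $\theta_n\le\ell$, (F1) gives $M_{\theta_n}=O(\ell^{\alpha+1})$, and Lemma 1 applies.

On the other indices, (F1) and $B_n=O(n)$ show that $G(1/\theta_n)/G(a_n)$ is bounded away from $0$. Since $G$ is monotone and regularly varying with positive index, $\theta_na_n=O(1)$. The $\Gamma(\alpha,1)$ density is at most $1$, and weak convergence to a continuous law implies convergence in KS. So (F1) and (F3) give
$$
\mathsf{KS}(\hat P_{n,\theta_n},P_{\theta_n})\le\theta_n|\hat m-m|+o_{\mathbb P}(1).
$$
Now (11) completes the proof. ∎

### C.2. Proof of necessity in Theorem 2

For $m\in(1,2)$ and $u\in C[0,2]$ with $\|u\|_\infty<1$, let $P^{m,u}$ have density proportional to $(m-x)^{\alpha-1}e^{u(x)}$ on $(0,m)$. These laws lie in $\mathcal W_\alpha$. They satisfy the continuity hypotheses of Lemma 2, because translation is continuous in $L^1$.

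We have $\int_0^my^{\alpha-1}e^{-\theta y}dy\asymp\theta^{-\alpha}$ for $\theta\ge1$. So there is a constant $C_1$, depending only on $\alpha$, such that every member $P$ of the family satisfies
$$
M_\theta\le C_1\theta^\alpha,\qquad P_\theta\big((m-\eta/\theta,m)\big)\ge\eta^\alpha/C_1,\qquad P\big((m-\eta,m)\big)\le C_1\eta^\alpha \tag{12}
$$
for $\theta\ge1$ and $0<\eta\le1$.

Put $\theta_n=(B_n/(2C_1))^{1/\alpha}$, so that $n\theta_n^{-\alpha}=2C_1n/B_n$. For large $n$, (H1) holds throughout the family. By (12), two members whose endpoints differ by at least $\eta/\theta_n$ have $\theta_n$-tilts at KS distance at least $\eta^\alpha/C_1$.

Suppose that $B_n$ is attained with confidence $p$.

*The case $\alpha<2$.* Assume that $n/B_n$ is bounded along a subsequence. We use only the subfamily $u=0$. Let $g_m(x)=(m-x)^{(\alpha-1)/2}\mathbf 1_{0<x<m}$. Then
$$
\|g_m-g_{m-h}\|_2^2\le h^\alpha\int_0^\infty\Big(y^{(\alpha-1)/2}-(y-1)^{(\alpha-1)/2}\mathbf 1_{y>1}\Big)^2dy .
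$$
The integrand is locally integrable and is $O(y^{\alpha-3})$ at infinity, so the integral is finite. Since $\|g_m\|_2^2\ge1/\alpha$, the squared Hellinger distance between $P^{m,0}$ and $P^{m-h,0}$ is $O(h^\alpha)$, uniformly in $m$. By its subadditivity over products,
$$
\mathsf{TV}\big((P^{m-h,0})^{\otimes n},(P^{m,0})^{\otimes n}\big)\le C_2(nh^\alpha)^{1/2}.
$$

Fix $J>4/p$. Choose $\eta\le1$ so small that this bound is at most $p/4$ for $h\le J\eta/\theta_n$, along the subsequence. Apply Lemma 2 with $S=(1,2)$ and $\varepsilon=\eta^\alpha/(3C_1)$, and fix $m\in V$. The endpoints $m-j\eta/\theta_n$, for $1\le j\le J$, eventually form a hard family in $V$. This is a contradiction, so $B_n=o(n)$.

*The case $\alpha\ge2$.* Apply Lemma 2 to the whole family with $\varepsilon=1/(3C_1)$. Fix $(m,u)\in V$, with law $P$. For $\Lambda,h>0$ put
$$
u_h(x)=u(x)+(\alpha-1)\log\Big(1+\frac h{\max(m-h-x,\ \Lambda h)}\Big).
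$$
Then $\|u_h-u\|_\infty\le(\alpha-1)/\Lambda$. Fix $\Lambda$ so large that $(m-h,u_h)\in V$ for all small $h$. Call the corresponding law $Q^h$.

For $y=m-h-x>0$ we have
$$
y\Big(1+\frac h{\max(y,\Lambda h)}\Big)\le y+h=m-x,
$$
with equality when $y\ge\Lambda h$. So the unnormalized density of $Q^h$ is at most that of $P$, and the two agree for $x\le m-(\Lambda+1)h$. By (12), for small $h$,
$$
(Q^h)^{\otimes n}\le\big(1-C_1(\Lambda+1)^\alpha h^\alpha\big)^{-n}P^{\otimes n}\le e^{C_3nh^\alpha}P^{\otimes n}. \tag{13}
$$

If $n/B_n\to0$ along a subsequence, take $h=j/\theta_n$ for $1\le j\le J$, where $J>4/p$. Then $nh^\alpha\to0$, so (13) gives (H2), and these laws eventually form a hard family in $V$. Hence $B_n=O(n)$, whatever the value of $p$.

Finally, let $p=1$, and suppose that $n/B_n$ is bounded along a subsequence. Take $h=1/\theta_n$ and consider the event
$$
E_n=\big\{\mathsf{KS}(\hat P_{n,\theta_n},Q^h_{\theta_n})\le\varepsilon\big\}.
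$$
By (1), for large $n$ it has probability at least $1/2$ when the sample is drawn from $Q^h$. By (13), its probability under $P$ is bounded away from $0$ along the subsequence. On $E_n$ we have $\mathsf{KS}(\hat P_{n,\theta_n},P_{\theta_n})\ge2\varepsilon$. This contradicts confidence $1$ at the fixed law $P$. So $B_n=o(n)$. ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 3.** Sufficiency is Lemma 1. For necessity, suppose that $B_n$ is attained with confidence $p$, and that $\log B_n\ge c\ell$ along a subsequence for some $c>0$.

For $u\in C_0[0,\infty)$, let $P^u$ have density proportional to $\exp(-\gamma x-\int_0^xu)$ on $(0,\infty)$. The density of $e^X$ is then regularly varying with index $-\gamma-1$. By Karamata's theorem, $P^u\in\mathcal F_\gamma$.

Fix $\theta<\gamma$. If $\|\tilde u-u\|_\infty\le(\gamma-\theta)/3$, then $|\int_0^x\tilde u|\le C+2(\gamma-\theta)x/3$, with $C$ depending only on $u$ and $\theta$. By dominated convergence, $P^u_\theta$ and
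$$
D_\theta=\theta\,\mathbb EX_\theta-\log\mathbb Ee^{\theta X}
$$
are continuous in $u$. So Lemma 2 applies.

Fix $J>4/p$, put $a=2\gamma/c$, and choose a nonzero continuous $\chi\ge0$ supported in $[2/\gamma,3/\gamma]$. For $1\le j\le J$, let $\mu_j$ have density proportional to $\exp(-az-j\int_0^z\chi)$ on $(0,\infty)$. These laws are distinct. Each has mean at most $1/a$, because its density with respect to the exponential law of rate $a$ is nonincreasing.

Let $3\varepsilon$ be the smallest KS distance between two of the $\mu_j$, and let $V$ be given by Lemma 2. Compactly supported functions are dense in $C_0[0,\infty)$, so we may fix such a function $u\in V$. Put
$$
u_{n,j}(x)=u(x)+j\ell^{-1}\chi(x/\ell),\qquad \theta_n=\gamma-a/\ell .
$$
For large $n$, all the $u_{n,j}$ lie in $V$.

The unnormalized densities for $u_{n,j}$ and $u$ agree on $(0,2\ell/\gamma]$. Each has mass $O(n^{-2})$ beyond this interval. This gives (H2).

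Under $P^{u_{n,j}}$, the variable $X_{\theta_n}/\ell$ has density proportional to
$$
\exp\Big(-az-j\int_0^z\chi-\int_0^{\ell z}u\Big).
$$
The last integral is uniformly bounded, and tends to the constant $\int_0^\infty u$ for each $z>0$. By dominated convergence, the law of $X_{\theta_n}/\ell$ tends to $\mu_j$ in total variation, which gives (H3). The means converge for the same reason.

Since $X>0$, we obtain, for large $n$ in the subsequence,
$$
D_{\theta_n}\le\theta_n\,\mathbb EX_{\theta_n}\le(\gamma/a+o(1))\,\ell=(c/2+o(1))\,\ell<\log B_n .
$$
This is (H1). Thus $V$ contains a hard family, contradicting Lemma 2. ∎
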